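# DNF formulas are tolerantly testable with relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $\mathrm{poly}(s/\varepsilon)$ random satisfying assignments and membership queries suffice to estimate, to within $\pm\varepsilon$, the relative distance from an arbitrary function $f:\{0,1\}^n\to\{0,1\}$ to the nearest $s$-term DNF. The tester of Chen, Pires, Pitassi and Servedio distinguishes distance $0$ from distance $\varepsilon$; our algorithm distinguishes any two distances that differ by $\varepsilon$. We also give a non-adaptive $\mathrm{poly}(s/\varepsilon)$-query relative-error tester for unions of $s$ cosets in an arbitrary finite group, and hence for $s$-term DNFs of parities.

Both algorithms describe a hidden subcube or coset by the translations that nearly fix a short average of translates of $f$. There are exponentially many such descriptions, but one polynomial-size set of queries checks them all.

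## 1 Introduction

A property tester [BLR93, GGR98] inspects a small part of a large object and decides whether the object has a property or is far from having it. For Boolean functions, distance is usually a fraction of the whole cube, so all sparse functions are close to each other. The *relative-error* model of [CDH+25] instead uses
$$\mathsf{reldist}(f,h)=\frac{|f^{-1}(1)\,\triangle\,h^{-1}(1)|}{|f^{-1}(1)|},\qquad \mathsf{reldist}(f,\mathcal C)=\min_{h\in\mathcal C}\mathsf{reldist}(f,h).$$
The algorithm may query $f$ and may draw uniform samples from $f^{-1}(1)$. We count both kinds of call as queries.

Chen, Pires, Pitassi and Servedio [CPPS26] proved that $s$-term DNFs are testable in this model with $\mathrm{poly}(s/\varepsilon)$ queries. Their tester is guaranteed to accept only when $f$ is exactly a DNF. For a function that describes a rare event, one would also like to know how well $s$ terms can describe it, when the best fit may have error $1\%$ or $60\%$. This is the problem of *tolerant testing*, or *distance estimation* [PRR06]. We know of no earlier solution in the relative-error model with query complexity independent of $n$, even for $s=1$.

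### 1.1 Our Main Results

Throughout, $0<\varepsilon\le1/2$, the function $f$ is not identically $0$, and algorithms succeed with probability at least $2/3$. The empty disjunction counts as a DNF.

**Theorem 1 (Estimating the relative distance to DNFs).** *There is an algorithm that makes $\mathrm{poly}(s/\varepsilon)$ queries to an arbitrary $f:\{0,1\}^n\to\{0,1\}$ and outputs its relative distance to the class of $s$-term DNFs, to within $\pm\varepsilon$.*

The method also covers the other classes for which dimension-free relative-error testers were given in [CPPS25a, CPPS25b], provided the junta subclass is closed under restrictions. Let $\mathcal G$ be a class of $k$-juntas that contains both constants and is closed under permuting and restricting variables. Suppose at most $2^b$ of its members depend only on $x_1,\dots,x_k$. A *$\mathcal G$-term* is the AND of a member of $\mathcal G$ with a conjunction of any width.

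**Theorem 2.** *The relative distance to each of the following classes can be estimated to within $\pm\varepsilon$:*

- *(a) disjunctions of at most $s$ $\mathcal G$-terms, with $\mathrm{poly}(s,k,b,1/\varepsilon)$ queries;*
- *(b) the class $\mathcal G$, with $\mathrm{poly}(k,b,1/\varepsilon)$ queries;*
- *(c) decision lists, with $\mathrm{poly}(1/\varepsilon)$ queries.*

Theorem 1 is part (a) with $\mathcal G=\{0,1\}$. Part (b) gives $\mathrm{poly}(k/\varepsilon)$ queries for decision trees, branching programs and formulas of size $k$.

Our last result concerns classes with no distinguished coordinates. A *DNF of parities* [CS16] is an OR of ANDs of parities and their negations. Its satisfying assignments form a union of affine subspaces of $\mathbb F_2^n$, and a single term may need $2^{n-1}$ ordinary terms. We test the corresponding class in every finite group, abelian or not.

**Theorem 3 (Relative-error testing of unions of cosets).** *For every finite group $G$, there is a non-adaptive algorithm that makes $\mathrm{poly}(s/\varepsilon)$ queries to $f:G\to\{0,1\}$, accepts if $f^{-1}(1)$ is a union of at most $s$ cosets of subgroups, and rejects if $f$ has relative distance at least $\varepsilon$ from every such union. The polynomial does not depend on $G$.*

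We have not optimized the polynomials, and the algorithms use exhaustive search. The tester of Theorem 3 is not tolerant, and we leave open whether it can be made so at polynomial cost.

### 1.2 Background and Related Work

**Standard-error testing.** DNFs are testable by implicit learning [DLM+07], with $\tilde O(s/\varepsilon)$ queries [Bsh20]. A single affine subspace is also testable [PRS02, GR20]. Testability does not imply tolerant testability in general [FF06]. De, Mossel and Neeman [DMN19] estimate the distance to juntas and their subclasses by simulating oracles for the influential coordinates, and we use their idea in Section 6. Their approach applies to DNFs in the standard model because wide terms can be discarded there. With relative error they cannot.

**Relative-error testing.** Dimension-free testers are known for conjunctions and decision lists [CPPS25a], juntas and their subclasses [CPPS25b], and DNFs [CPPS26]. Halfspaces require $\tilde\Omega(\log n)$ queries [CDH+26]. We take from [CPPS26] the idea of splitting a DNF into pieces with a long *head* and a short *tail*. Selecting a smallest consistent hypothesis, and changing a hidden variable by flipping a block, appear in [CPPS25b]. Our proofs do not invoke the theorems of these papers.

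**Additive combinatorics.** Approximating a convolution by a few random translates is the method of Croot and Sisask [CS10]. Recent algorithmic Freiman–Ruzsa theorems [CBA+26, ADGG26] use the same two oracles as we do. They find an explicit subspace, at a cost that grows with $n$ and with polynomial losses in quality.

## 2 Technical Overview

Write $A=f^{-1}(1)$. A bounded number of queries cannot identify a wide term. Even the subcube spanned by $t$ samples from the term misses about a $2^{1-t}$ fraction of its free variables, and so can be a negligible part of it. Terms must therefore be handled implicitly.

**Certificates.** Let $H$ be a hidden subgroup, and let $g$ be the average of $t$ translates of $f$ by random elements of $H$. Then every element of $H$ nearly fixes $g$. Conversely, we show that if enough elements nearly fix such an average, then so does the entire subgroup they generate. A list of $t$ translations thus serves as a certificate for a subgroup.

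We do not know which samples come from the same coset. As in [GGR98], we try every choice from an initial sample. The checks involve only inner products between translates of $f$, and all the choices share these inner products. This proves Theorem 3; Section 8 can be read directly after Section 3.

**A decomposition for arbitrary functions.** If $f$ is arbitrary, the boundary of a term in its best approximation need not be visible in $f$. We choose an approximation that maximizes its quality minus penalties for the number of pieces and of tail variables. In this approximation, flipping any head or tail variable of a piece noticeably decreases its intersection with $A$.

**Overview of the main algorithm.** Stage 1 finds oracles for a small set $K$ of variables. This set contains every tail variable, and every free variable on which a piece has a noticeable low-degree bias. Outside $K$, four samples from a piece then produce a small-bias translation of it.

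Stage 2 builds certificates from these translations. A valid certificate determines a subcube, tells us which test samples lie in it, and gives its size relative to $|A|$. We finish by searching over all ways to attach tails on $K$ to the certified subcubes.

## 3 Preliminaries

### 3.1 Mass, volume and gain

We identify a Boolean function with its set of satisfying assignments. A *sample* is a uniform element of $A$. For a subset $h$ of the domain, put
$$\mathrm{vol}(h)=\frac{|h|}{|A|},\qquad \mathrm{mass}(h)=\frac{|h\cap A|}{|A|},\qquad \mathrm{gain}(h)=2\,\mathrm{mass}(h)-\mathrm{vol}(h).$$
Then $\mathsf{reldist}(f,h)=1-\mathrm{gain}(h)$, and $\mathrm{gain}(h)\ge0$ implies $\mathrm{vol}(h)\le2$.

When a procedure estimates polynomially many expectations, we use enough repetitions that all the estimates are accurate with probability $0.99$. Logarithms are to base 2.

### 3.2 Translates and smoothings

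For real functions on a finite group $G$, let $\langle\phi,\psi\rangle=\frac1{|A|}\sum_x\phi(x)\psi(x)$, so that $\|f\|=1$. The translation $R_v\phi(x)=\phi(xv)$ is an isometry, and $R_uR_v=R_{uv}$. Define
$$\rho(v)=\Pr_{x\sim A}[xv\in A],\qquad\text{so that}\qquad\langle R_uf,R_vf\rangle=\rho(u^{-1}v).$$
We can estimate $\rho(v)$ for any given $v$.

A *smoothing* of $f$ is a function $g=\frac1t\sum_{i=1}^tR_{v_i}f$. It takes values in $[0,1]$ and has $\sum_xg(x)=|A|$.

**Lemma 3.1** (cf. [CS10]). *If $v_1,\dots,v_t$ are independent with law $\nu$, then $\mathbb E\,\|g-\mathbb E_{v\sim\nu}R_vf\|^2\le1/t$.*

*Proof.* The left side is the variance of an average of $t$ independent unit vectors. ∎

The next lemma combines a counting bound with the usual bound on the diameter of a graph of large minimum degree.

**Lemma 3.2.** *Let $g:G\to\mathbb R_{\ge0}$ have $\sum_xg(x)\le|A|$, and let $B\subseteq A$ satisfy $\langle g,1_B\rangle\ge\gamma$, where $0<\gamma\le1$. Let $G_0$ be a subgroup, and let $\Gamma\subseteq G_0$ contain the identity and be closed under inverses. Suppose that*

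- *$|B\cap zG_0|\le|\Gamma|$ for every $z\in G$, and*
- *$\|R_vg-g\|\le\gamma^2/14$ for every $v\in\Gamma$.*

*Then every element of the subgroup generated by $\Gamma$ is a product of at most $6/\gamma$ elements of $\Gamma$.*

*Proof.* Let $r=\lfloor2/\gamma\rfloor$, so $3r+1\le7/\gamma$. By the triangle inequality, every $v\in\Gamma^{3r+1}$ has $\|R_vg-g\|\le\gamma/2$. Since $\|1_B\|\le1$, it also has $\langle R_vg,1_B\rangle\ge\gamma/2$. On the other hand,
$$\sum_{v\in G_0}\langle R_vg,1_B\rangle=\frac1{|A|}\sum_zg(z)\,|B\cap zG_0|\le|\Gamma|.$$
Hence $|\Gamma^{3r+1}|\le2|\Gamma|/\gamma<(r+1)|\Gamma|$.

Suppose some element has word length greater than $3r$. Prefixes of a shortest word give elements $w_0,\dots,w_r$ of lengths $0,3,\dots,3r$. The sets $w_j\Gamma$ are then $r+1$ disjoint subsets of $\Gamma^{3r+1}$, a contradiction. ∎

### 3.3 Notation about strings and formulas

We identify a string in $\{0,1\}^n$ with a subset of $[n]$, and write $+$ for bitwise XOR. For a variable $c$ we abbreviate $\{c\}$ to $c$, as in $h+c$ and $R_c$. Let $\chi_S(x)=(-1)^{|S\cap x|}$. The operator $\Pi_J=\mathbb E_{u\subseteq J}R_u$ averages over the variables in $J$. It is the orthogonal projection onto the span of the $\chi_S$ with $S\cap J=\emptyset$.

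Let $\mathrm{size}(h)$ be the least number of $\mathcal G$-terms whose disjunction is $h$. Size is subadditive under unions. It does not increase under restrictions, or under taking the AND with a literal. Put
$$\mathcal C=\{h:\mathrm{size}(h)\le s\},\qquad\mathrm{OPT}=\max_{h\in\mathcal C}\mathrm{gain}(h)\in[0,1].$$
For $K\subseteq[n]$, let $\mathcal C_K$ consist of the members of $\mathcal C$ that depend only on $K$, viewed as subsets of $\{0,1\}^K$. Restricting the other variables shows that $|\mathcal C_K|\le(6^{|K|}2^b)^s$. For $W\subseteq\{0,1\}^n$ and $D\subseteq\{0,1\}^K$, write $W\wedge D=\{z\in W:z_K\in D\}$.

In Sections 4–7, "poly" means polynomial in $s,k,b,1/\varepsilon$, and
$$\delta=\frac{\varepsilon}{20s},\quad\theta=\frac{\delta^3}{k+1},\quad\kappa=\frac{\delta^2}{64},\quad\gamma=\frac{\kappa^2}8,\quad\eta=\frac{\gamma^2\theta}{200},\quad\zeta=\frac\eta{12}.$$

## 4 Decomposing an arbitrary function

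A *piece* is a nonempty set $h\subseteq\{0,1\}^n$ together with a partition of $[n]$ into a *head* $\mathsf H$, a *tail* $\mathsf L$ and a set $\mathsf F$ of *free* variables. We require that each head variable is constant on $h$, and that $h$ does not depend on the free variables. For a list of sets, define
$$\Psi(h_1,\dots,h_q)=2\,\mathrm{mass}\Big(\bigcup_jh_j\Big)-\sum_j\mathrm{vol}(h_j).$$
This is at most the gain of the union. So $\Psi\le\mathrm{OPT}$ whenever the sizes sum to at most $s$.

**Theorem 4.1.** *For every $f$ there are pieces $h_1,\dots,h_q$, with total size at most $s$ and tails of size at most $1/\theta$, such that*

- *(i) $\Psi(h_1,\dots,h_q)\ge\max\{0,\mathrm{OPT}-\varepsilon/4\}$,*

*and each $h=h_j$ satisfies:*

- *(ii) $\mathrm{gain}(h)\ge\delta$, and hence $\mathrm{mass}(h)\ge\delta/2$ and $\mathrm{vol}(h)\le2\,\mathrm{mass}(h)\le2$;*
- *(iii) $\mathrm{mass}(h+c)\le\mathrm{mass}(h)-\theta/2$ for every head or tail variable $c$;*
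- *(iv) $\mathrm{mass}(h\cap\{x_c=e\})\ge\theta/4$ for every tail or free variable $c$ and each $e\in\{0,1\}$.*

We first show that overlapping pieces can be merged cheaply. Let $\sigma=1+2\log(2/\theta^2)$. Since $\theta\le40^{-3}$, we have $\theta\sigma\le\sqrt\theta<\delta$.

**Lemma 4.2.** *Let $h,h'$ be pieces of volume at most $2$. If $\mathrm{vol}((h+u)\cap h')\ge\theta^2$ for some $u$ with $|u|\le1$, then $h\cup h'$ is a piece with a tail of size at most $|\mathsf L|+|\mathsf L'|+\sigma$.*

*Proof.* The set $h+u$ does not depend on the variables in $\mathsf F\cap\mathsf H'$, while $h'$ fixes them. So $\theta^2\le2\cdot2^{-|\mathsf F\cap\mathsf H'|}$, and likewise for $\mathsf F'\cap\mathsf H$. Take the new tail to be
$$\mathsf L\cup\mathsf L'\cup u\cup(\mathsf F\cap\mathsf H')\cup(\mathsf F'\cap\mathsf H).$$
Each remaining variable is free in both pieces or lies in both heads. In the second case its two values agree, because $h+u$ meets $h'$. ∎

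*Proof of Theorem 4.1.* Among all lists of pieces of total size at most $s$, choose one maximizing
$$\Phi=\Psi-\delta q-\theta\sum_j|\mathsf L_j|.$$
The empty list shows that $\Phi\ge0$. Hence $\Psi\ge0$, and $\Psi\le1$ gives the bound on the tails.

*Part (i).* Take $h^*\in\mathcal C$ of gain $\mathrm{OPT}$, so $\mathrm{vol}(h^*)\le2$. Each of its nonempty $\mathcal G$-terms is a piece with at most $k$ tail variables. Starting from these, merge two pieces whenever their intersection has volume at least $\theta^2$. The volumes in the final list sum to at most $\mathrm{vol}(h^*)+s^2\theta^2$. The maximum of $\Phi$ is therefore at least
$$\mathrm{OPT}-s^2\theta^2-s\delta-s\theta(k+\sigma)\ge\mathrm{OPT}-4s\delta\ge\mathrm{OPT}-\varepsilon/4.$$

*Part (ii).* Deleting $h$ increases $\Phi$ by at least $\delta-\mathrm{gain}(h)$, which must be nonpositive.

*Parts (iii) and (iv).* For $i\ne j$ and $|u|\le1$ we have $\mathrm{vol}((h_j+u)\cap h_i)<\theta^2$. Otherwise merging these two pieces would increase $\Phi$ by at least $\delta-\theta\sigma>0$. So for any variable $c$, the other pieces meet $h\cup(h+c)$ in volume at most $2s\theta^2\le\theta/4$.

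Replacing $h$ by a piece $h'\subseteq h\cup(h+c)$ thus increases $\Psi$ by at least $\mathrm{gain}(h')-\mathrm{gain}(h)-\theta/2$. If $\mathrm{size}(h')\le\mathrm{size}(h)$, maximality gives
$$\mathrm{gain}(h')\le\begin{cases}\mathrm{gain}(h)+\theta/2&\text{if $h'$ has the same tail,}\\ \mathrm{gain}(h)-\theta/2&\text{if $h'$ has a smaller tail.}\end{cases}\tag{1}$$
By (ii), both bounds also hold for $h'=\emptyset$. Note that $\mathrm{gain}(h)-\mathrm{gain}(h+c)=2(\mathrm{mass}(h)-\mathrm{mass}(h+c))$.

Let $c$ be a head variable. The disjoint union $h\cup(h+c)$ is a restriction of $h$, so (1) gives $\mathrm{gain}(h+c)\le\theta/2$. Since $\delta-\theta/2\ge\theta$, part (iii) follows from (ii).

Let $c$ be a tail variable. The restrictions $h^0,h^1$ of $h$ to $x_c=0,1$ have $c$ free, and $1_{h^0}+1_{h^1}=1_h+1_{h+c}$. Applying (1) to both gives $\mathrm{gain}(h+c)\le\mathrm{gain}(h)-\theta$, which is (iii). Next apply (1) to $h\cap\{x_c=1-e\}$, with $c$ moved to the head. This gives $\mathrm{gain}(h\cap\{x_c=e\})\ge\theta/2$, which implies (iv).

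Finally, if $c$ is free, then $\mathrm{mass}(h\cap\{x_c=e\})\ge\mathrm{mass}(h)-\mathrm{vol}(h)/2\ge\delta/2$. ∎

We fix these pieces for the analysis. The algorithm does not know them.

## 5 Main algorithm and its analysis

### 5.1 The procedure Find-Variables

Let $\mu_j$ be the uniform distribution on $A\cap h_j$, and write $\hat\mu_j(S)=\mathbb E_{\mu_j}\chi_S$. Put $\ell=\lceil\log(1/\zeta)\rceil$. Call $S\subseteq\mathsf F_j$ *biased* if $|S|\le\ell$ and $\hat\mu_j(S)^2\ge\zeta$. Let $E_j$ be the union of $\mathsf L_j$ and all the biased sets.

By (ii), the marginal of $\mu_j$ on $\mathsf F_j$ has density at most $2$ with respect to the uniform distribution. Parseval's identity gives $\sum_{S\subseteq\mathsf F_j}\hat\mu_j(S)^2\le2$, and so
$$|E_j|\le k_1:=\lceil1/\theta+2\ell/\zeta\rceil.$$

An *oracle for the variable $c$* is a subroutine that, given any string $w$, returns $w_c$ with high probability using poly queries. It does not reveal the name $c$.

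**Theorem 5.1.** *With poly queries and probability at least $0.95$, Find-Variables returns one oracle for each variable of a set $K\supseteq\bigcup_jE_j$ with $|K|\le\mathrm{poly}$.*

### 5.2 The procedure Find-Heads

Fix such a set $K$. Let $W_j$ be the subcube defined by the head literals of $h_j$ outside $K$. Since $\mathsf L_j\subseteq K$, we have $h_j=W_j\wedge D_j$ for some $D_j\in\mathcal C_K$ with $\mathrm{size}(D_j)\le\mathrm{size}(h_j)$.

If a subcube $W$ fixes no variable of $K$, put $\lambda(W)=\mathrm{vol}(W)/2^{|K|}$. Then $\mathrm{vol}(W\wedge D)=\lambda(W)|D|$.

**Theorem 5.2.** *Given oracles for $K$, Find-Heads makes poly queries. It returns a list $Y$ of poly samples and a family of pairs $(\widehat W,\hat\lambda)$, where each $\widehat W$ is a sublist of $Y$. With probability at least $0.9$, each pair has an associated subcube $W$ that fixes no variable of $K$, and:*

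1. *$\widehat W=Y\cap W$ and $|\hat\lambda-\lambda(W)|\le\theta\lambda(W)$;*
2. *each of $W_1,\dots,W_q$ is an associated subcube;*
3. *for every union of at most $s$ sets $W\wedge D$, with $W$ an associated subcube and $D\in\mathcal C_K$, the fraction of $Y$ in the union is within $\theta/2$ of its mass.*

### 5.3 Proof of Theorem 2(a) assuming Theorems 5.1 and 5.2

> **Estimate-DNF**
>
> 1. Run Find-Variables and Find-Heads. Read $y_K$ for every $y\in Y$.
> 2. Consider every list of at most $s$ returned pairs $(\widehat W^i,\hat\lambda^i)$, together with sets $D^i\in\mathcal C_K$ of total size at most $s$. Compute
> $$\widehat\Psi=2\Pr_{y\sim Y}\big[\exists i:\ y\in\widehat W^i\text{ and }y_K\in D^i\big]-\sum_i\hat\lambda^i|D^i|.$$
> 3. Output $1-\max\widehat\Psi$.

Steps 2 and 3 make no queries. Size is invariant under permuting variables, so they do not need the names of the variables in $K$.

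Suppose both procedures succeed. For a list considered in Step 2, let $\Psi$ be the value of the corresponding sets $W^i\wedge D^i$. Then $\Psi\le\mathrm{OPT}$. If either $\Psi$ or $\widehat\Psi$ is nonnegative, the volumes of these sets sum to at most $2/(1-\theta)\le3$. In that case items 1 and 3 give $|\widehat\Psi-\Psi|\le4\theta$.

The empty list has $\widehat\Psi=0$. So the bound applies to the maximizing list, and $\max\widehat\Psi\le\mathrm{OPT}+4\theta$. By item 2, the list $h_1,\dots,h_q$ is also considered, so $\max\widehat\Psi\ge\mathrm{OPT}-\varepsilon/4-4\theta$. The output is therefore within $\varepsilon$ of $1-\mathrm{OPT}=\mathsf{reldist}(f,\mathcal C)$. ∎

## 6 Creating oracles: Find-Variables and the proof of Theorem 5.1

The first lemma is a version of the construction in [DMN19, Section 3]. We include a proof. Write $\hat\varphi(S)=\mathbb E_u[\varphi(u)\chi_S(u)]$.

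**Lemma 6.1.** *Given $0<\tau<1$ and query access to $\varphi:\{0,1\}^J\to\{0,1\}$, there is a procedure that either gives up or returns an oracle for a variable in $J$. The procedure and the oracle each estimate $O(1)$ expectations, at a cost of $\mathrm{poly}(1/\tau)$ queries. Provided the estimates are accurate, the oracle is correct, and each $c$ with $|\hat\varphi(c)|\ge\tau$ is the returned variable with probability at least $\tau^4/200$.*

*Proof.* For $U\subseteq J$ and $p\in\{4,8\}$, let $\Lambda_p(U)=\sum_{c\in U}\hat\varphi(c)^p$. Draw $w$ with independent bits, where $\mathbb E(-1)^{w_c}$ equals $\alpha$ for $c\in U$ and $0$ otherwise. Draw $u_1,\dots,u_p$ uniformly subject to having sum $w$. Then
$$\mathbb E\prod_{i=1}^p\varphi(u_i)=\sum_{S\subseteq U}\hat\varphi(S)^p\alpha^{|S|}=\hat\varphi(\emptyset)^p+\alpha\Lambda_p(U)\pm\alpha^2.$$
So $\Lambda_p(U)$ can be estimated to within $2\alpha$ with $\mathrm{poly}(1/\alpha)$ queries.

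Put each variable in $U$ independently with probability $\tau^4/100$. Using sufficiently accurate estimates, accept $U$

- whenever $\Lambda_4(U)\ge\tau^4$ and $\Lambda_8(U)\ge0.9\,\Lambda_4(U)^2$, and
- only if $\Lambda_4(U)\ge\tau^4/2$ and $\Lambda_8(U)\ge0.75\,\Lambda_4(U)^2$.

Since $\Lambda_8(U)\le\Lambda_4(U)\max_{c\in U}\hat\varphi(c)^4$, an accepted $U$ contains a unique $c$ with $\hat\varphi(c)^4\ge0.75\,\Lambda_4(U)$. To read $w_c$, compare $\Lambda_4(U\cap w)$ with $\Lambda_4(U)/2$. The margin is at least $\tau^4/8$.

Now suppose $|\hat\varphi(c)|\ge\tau$. Given $c\in U$, Markov's inequality shows that $\Lambda_4(U\setminus c)\le\tau^4/50$ with probability at least $1/2$. In that case $U$ is accepted, and its variable is $c$. ∎

> **Find-Variables.** Repeat the following poly times.
>
> 1. Draw samples $x,y,z$. Form $J$ by keeping each element of $x+y$ independently with probability $1/k_1$.
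> 2. Apply Lemma 6.1 with $\tau=\delta\zeta/16$ to the function $\varphi(u)=f(z+u)$, $u\subseteq J$.
>
> Remove duplicate oracles by comparing them on uniform strings.

**Lemma 6.2.** *Let $c\in E_j$. In each repetition, with probability $1/\mathrm{poly}$, we have $c\in J$ and $|\hat\varphi(c)|\ge\tau$.*

*Proof.* Write $h=h_j$. There is a function $\psi$ that does not depend on $\mathsf F_j\setminus E_j$ and satisfies
$$|\psi|\le1_h,\qquad\langle\psi,f-R_cf\rangle\ge\delta\zeta.\tag{2}$$
If $c$ is a tail variable, take $\psi=1_h$ and use (iii). If $c$ lies in a biased set $S$, take $\psi=\pm\chi_S1_h$. For the right sign, the inner product is $2\,\mathrm{mass}(h)|\hat\mu_j(S)|\ge\delta\sqrt\zeta$.

By (iv), with probability at least $(\theta/4)^2$ the samples $x,y$ lie in $h$ and differ at $c$. Given this, $J\cap E_j=\{c\}$ with probability at least $1/(3k_1)$. Fix such a $J$. It satisfies $J\setminus c\subseteq\mathsf F_j\setminus E_j$.

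Partition $\{0,1\}^n$ into subcubes $C$ whose set of free variables is $J$. Let $d(C)$ be the absolute difference between the densities of $A$ in the halves $x_c=0$ and $x_c=1$ of $C$. Since $\psi$ is constant on each half, $C$ contributes at most $\mathrm{vol}(C)d(C)$ to the inner product in (2).

Only subcubes that meet $h$ contribute. They lie in $h\cup(h+c)$, so their total volume is at most $4$. Hence those with $d(C)\ge\delta\zeta/8$ satisfy $\sum\mathrm{vol}(C)d(C)\ge\delta\zeta/2$. Since $\mathrm{mass}(C)\ge\mathrm{vol}(C)d(C)/2$, the sample $z$ falls in one of them with probability at least $\delta\zeta/4$. In that case $|\hat\varphi(c)|=d(C)/2\ge\tau$. ∎

The set $\bigcup_jE_j$ has at most $sk_1$ elements. By Lemmas 6.1 and 6.2, poly repetitions find all of them with probability $0.99$. The estimates and the removal of duplicates each fail with probability at most $0.01$. This proves Theorem 5.1.

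## 7 Certifying heads: Find-Heads and the proof of Theorem 5.2

### 7.1 Initialization

Given a list of strings, the *block* of $c\in K$ is the set of $i\in[n]$ such that $w_i=w_c$ for every string $w$ in the list. Using the oracle for $c$, the algorithm can write this set down.

Let $t=\lceil100s/\zeta^2\rceil$. Let $N$, $|Y|$ and $N'$ be sufficiently large polynomials, chosen in that order. Find-Heads constructs the following, each with fresh randomness.

1. **Flip sets.** For $c\in K$, let $Q_c$ be its block for a list of $N$ samples and $N$ uniform strings.
2. **An explicit superset of $K$.** Let $K^+$ be the union of the blocks for a list of $N'$ uniform strings.
3. **Reference sets.** Draw $N$ samples. As long as possible, choose a member $T_0\in\mathcal C_K$ of least cardinality that contains the $K$-parts of at least $\delta N/8$ remaining samples, and delete all samples whose $K$-parts lie in it. Let $\mathcal T$ be the list of chosen sets, so $|\mathcal T|\le8/\delta$.
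4. **Anchors and translations.** Draw a list $X$ of $N$ samples. Draw a list $\mathcal P$ of $N$ independent vectors
$$v=\big(y_1+y_2+((y_3+y_4)\cap r)\big)\setminus K^+,$$
where $y_1,\dots,y_4$ are samples and $r$ is a uniform string.
5. **Test data.** Draw the list $Y$ of samples. For each $y\in Y$ and $T_0\in\mathcal T$, draw $d(y,T_0)$ uniformly from $T_0$.

**Lemma 7.1.** *Each of the following holds with probability at least $0.99$.*

- *(a) For every $c\in K$ we have $Q_c\cap K=\{c\}$. For every $j$ and $c\in K\setminus\mathsf H_j$ we have $Q_c\cap\mathsf H_j=\emptyset$.*
- *(b) For every $j$ there is a $T_0\in\mathcal T$ with $|T_0|\le|D_j|$ such that $T=T_0\cap D_j$ satisfies $\mathrm{mass}(W_j\wedge T)\ge\kappa$ and $|T|\ge\kappa|T_0|/2$.*
- *(c) We have $\|(\Pi_{v\setminus K}-\Pi_{v\setminus K^+})g\|\le\zeta$ for every smoothing $g$, including $f$, whenever $v$ is some $\mathsf F_j$, some $Q_c$, or some $a+y$ with $a\in X$, $y\in Y$.*

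*Proof.* (a) With high probability the uniform strings separate all pairs of variables in $K$. By (iv), with high probability the samples in $h_j$ show both values of every $c\in K\setminus\mathsf H_j$. Head variables are constant on these samples, so none lies in $Q_c$.

(b) By Hoeffding's inequality and a union bound, we may assume that every set $h_j\wedge T_0$ with $T_0\in\mathcal C_K$ has empirical frequency within $\kappa$ of its mass. In particular, $h_j$ contains at least $3\delta N/8$ samples.

While at least $\delta N/8$ of these remain, $D_j$ is an eligible choice, so the chosen set has $|T_0|\le|D_j|$. These rounds delete at least $\delta N/4$ samples from $h_j$. One of them deletes at least $\delta^2N/32=2\kappa N$, and for that round $\mathrm{mass}(W_j\wedge T)\ge\kappa$. Finally,
$$\frac{|T|}{|T_0|}\ge\frac{|T|}{|D_j|}=\frac{\mathrm{vol}(W_j\wedge T)}{\mathrm{vol}(h_j)}\ge\frac\kappa2.$$

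(c) Each such $v$ is independent of $K^+$. The two projections differ on $\chi_S$ only if $S\cap(v\setminus K)$ is nonempty and contained in $K^+$. This has probability at most $|K|2^{-N'}$. By Parseval's identity, $\mathbb E\|(\Pi_{v\setminus K}-\Pi_{v\setminus K^+})f\|^2\le|K|2^{-N'}$. Markov's inequality and a union bound prove the claim for $f$. It extends to every smoothing because both projections commute with translations. ∎

Assume these events from now on. The blocks $Q_c$ are then disjoint. For $y\in\{0,1\}^n$ and $d\in\{0,1\}^K$, define
$$y^d=y+\sum_{c\in K:\ y_c\ne d_c}Q_c.$$
The algorithm can compute this string, and its $K$-part is $d$.

### 7.2 Certificates

A *certificate* consists of an anchor $a\in X$, vectors $v_1,\dots,v_t\in\mathcal P$, a set $T_0\in\mathcal T$, and a set $T=T_0\cap D$ with $D\in\mathcal C_K$ and $|T|\ge\kappa|T_0|/2$. There are $2^{\mathrm{poly}}$ certificates. For each one, put
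$$g=\frac1t\sum_iR_{v_i}f,\qquad\Delta(v)=\|g-\Pi_{v\setminus K}\,g\|.$$
The quantity $\Delta(v)^2$ is the Fourier weight of $g$ on sets that meet $v\setminus K$. So $\Delta$ is monotone, and subadditive under unions. Also
$$\|R_ug-g\|\le2\Delta(v)\qquad\text{for all }u\subseteq v\setminus K,\tag{3}$$
because $R_u$ fixes $\Pi_{v\setminus K}\,g$.

For the analysis, define
$$F=\{c\notin K:\Delta(c)\le2\eta\},\qquad W=\{z:(a+z)\setminus K\subseteq F\},\qquad B=\{y\in A:\Delta(a+y)\le2\eta\}.$$
The set $W$ is the certificate's associated subcube, and $B\subseteq W$ by monotonicity. These sets do not depend on the test data.

**Estimating $\Delta$.** For any explicit set $J$,
$$\|g-\Pi_Jg\|^2=\frac1{t^2}\sum_{i,i'}\Big(\rho(v_i+v_{i'})-\mathbb E_{u\subseteq J}\,\rho(v_i+v_{i'}+u)\Big).$$
Let $v$ range over $\mathcal P$, the sets $Q_c$, and the strings $a+y$ with $a\in X$, $y\in Y$. For each $J=v\setminus K^+$ and each pair of vectors in $\mathcal P$, estimate the summand to within $\zeta^2$. This takes poly queries.

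Using Lemma 7.1(c), we obtain values $\widehat\Delta(v)$ within $2\zeta\le\eta/2$ of $\Delta(v)$, for all these $v$ and *all certificates at once*. For $v\in\mathcal P$ the lemma is not needed, since $v$ is disjoint from $K^+$.

**Estimating the volume.** For a set $U$, let $\widehat Z(U)$ be the average over $y\in Y$ of
$$1[\,y\in U,\ y_K\in T,\ d\in T\,]\cdot\frac{|T_0|}{|T|}\cdot g(y^d),\qquad\text{where }d=d(y,T_0).$$
The queries $f(y^d+v)$, over $y\in Y$, $T_0\in\mathcal T$ and $v\in\mathcal P$, give the values $g(y^d)$ for all certificates. For fixed $U$, the expectation of $\widehat Z(U)$ is
$$Z(U)=\langle Mg,1_{A\cap U}\rangle,\qquad\text{where }M\phi(y)=1[y_K\in T]\cdot\mathbb E_{d\sim T}\,\phi(y^d).$$
The sets $\{y^d:d\in T\}$ partition $\{y:y_K\in T\}$, and $M$ averages over each of them. Thus $M$ has norm at most $1$, and $\sum_xMg(x)\le|A|$. It also commutes with $R_u$ whenever $u\cap K=\emptyset$.

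Let $\xi=\gamma\theta/10$. The terms of $\widehat Z$ lie in $[0,2/\kappa]$. By Hoeffding's inequality and a union bound, the following hold with probability $0.99$, and we assume them.

- For every certificate, $\widehat Z(B)$ and $\widehat Z(W)$ are within $\xi$ of $Z(B)$ and $Z(W)$.
- For every certificate, the fraction of $Y$ in $W\wedge T$ is within $\xi$ of its mass.
- The same holds for every union of at most $s$ sets $W\wedge D$ with $D\in\mathcal C_K$. This is item 3 of Theorem 5.2.

**The output.** For each certificate, let $\widehat W=\{y\in Y:\widehat\Delta(a+y)\le\eta\}$. The certificate is *valid* if:

- (V1) $\widehat\Delta(v_i)\le\eta$ for every $i$, and $\widehat\Delta(Q_c)\le\eta$ for every $c\in K$ that is not constant on $T$;
- (V2) no $y\in Y$ has $\eta<\widehat\Delta(a+y)<\theta/10$;
- (V3) $\widehat Z(\widehat W)\ge2\gamma$.

For every valid certificate, Find-Heads returns $\widehat W$ and
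$$\hat\lambda=\frac{\hat m^2}{\widehat Z(\widehat W)\,|T|},\qquad\text{where }\hat m=\Pr_{y\sim Y}[\,y\in\widehat W,\ y_K\in T\,].$$
The next lemma explains this formula.

**Lemma 7.2.** *If (V1) holds, then $V=W\wedge T$ satisfies*
$$\Big|Z(W)-\frac{\mathrm{mass}(V)^2}{\mathrm{vol}(V)}\Big|\le\Delta(F).$$

*Proof.* By (V1) and monotonicity, every $v_i$ is contained in $F$, so $\Pi_Fg=\Pi_Ff$. Likewise $Q_c\setminus K\subseteq F$ whenever $c$ is not constant on $T$.

Hence for $y\in V$, with $d\in T$ and $u\subseteq F$ uniform, the string $y^d+u$ is uniform on $V$. So $M\Pi_Fg$ equals $\mathrm{mass}(V)/\mathrm{vol}(V)$ throughout $V$. The claim follows from $Z(W)=\langle Mg,1_{A\cap V}\rangle$ and $\|Mg-M\Pi_Fg\|\le\Delta(F)$. ∎

### 7.3 Every valid certificate is accurate: proof of item 1

Fix a valid certificate. Since $\widehat W\subseteq B$, condition (V3) gives
$$\langle Mg,1_B\rangle=Z(B)\ge\widehat Z(\widehat W)-\xi\ge\gamma.$$
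We apply Lemma 3.2 to $Mg$ and $B$. Let $G_0$ consist of the strings disjoint from $K$, and let $\Gamma=\{u\in G_0:\Delta(u)\le2\eta\}$. The map $y\mapsto(a+y)\setminus K$ injects each intersection of $B$ with a coset of $G_0$ into $\Gamma$. For $u\in\Gamma$, inequality (3) gives $\|R_uMg-Mg\|\le4\eta\le\gamma^2/14$. So the hypotheses hold.

Every singleton in $F$ belongs to $\Gamma$, so the string $F$ lies in the subgroup generated by $\Gamma$. It is therefore a sum of at most $6/\gamma$ members of $\Gamma$, and is contained in their union. Thus
$$\Delta(F)\le12\eta/\gamma\le\xi.$$
It follows that every $y\in Y\cap W$ has $\widehat\Delta(a+y)\le\xi+\eta/2<\theta/10$. By (V2), such a $y$ lies in $\widehat W$. Since also $\widehat W\subseteq B\subseteq W$, we conclude that $\widehat W=Y\cap W$.

Put $V=W\wedge T$ and $m=\mathrm{mass}(V)$. We now have $|\hat m-m|\le\xi$, and Lemma 7.2 gives $|\widehat Z(\widehat W)-m^2/\mathrm{vol}(V)|\le2\xi$. By (V3), $m\ge m^2/\mathrm{vol}(V)\ge\gamma$. The two estimates thus have relative errors at most $\theta/10$ and $\theta/5$. Hence $\hat\lambda$ is within a factor $1\pm\theta$ of $\mathrm{vol}(V)/|T|=\lambda(W)$. ∎

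### 7.4 Every piece has a valid certificate: proof of item 2

By (ii), with probability $0.99$ the following holds for every $j$: the list $X$ meets $h_j$, and at least $t$ vectors of $\mathcal P$ were made from four samples in $h_j$. Fix $j$. Choose $a\in X\cap h_j$, let $v_1,\dots,v_t$ be the first $t$ such vectors, and take $T_0,T$ from Lemma 7.1(b).

Regard $\mathcal P$ as the start of an infinite sequence. Then, given $K^+$, the $v_i$ are independent with a common law $\nu$. Samples in $h_j$ agree on its head, and its tail lies in $K^+$. So for any $S$, writing $S'=(S\cap\mathsf F_j)\setminus K^+$,
$$\mathbb E_{v\sim\nu}\,\chi_S(v)=\hat\mu_j(S')^2\cdot\Pr_{y_3,y_4\sim\mu_j}[\,y_3\text{ and }y_4\text{ agree on }S'\,].$$
There are three cases.

- If $S'=\emptyset$, this equals $1$.
- If $1\le|S'|\le\ell$, then $S'$ is not biased, since biased sets lie in $K$. The first factor is at most $\zeta$.
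- If $|S'|>\ell$, the density bound of Section 5.1 makes the second factor at most $2\cdot2^{-|S'|}\le\zeta$.

Hence $\|\mathbb E_{v\sim\nu}R_vf-\Pi_{\mathsf F_j\setminus K^+}f\|\le\zeta$. By Lemma 3.1 and Markov's inequality, $\|g-\mathbb E_{v\sim\nu}R_vf\|\le\zeta$ except with probability $1/(100s)$. Together with Lemma 7.1(c), this gives
$$\|g-g^*\|\le3\zeta=\eta/4,\qquad\text{where }g^*=\Pi_{\mathsf F_j\setminus K}f.$$

Now let $v$ be any string. If $v\setminus K\subseteq\mathsf F_j$, then $\Pi_{v\setminus K}$ fixes $g^*$, so $\Delta(v)\le\eta/4$. Otherwise $v\setminus K$ contains a head variable $c$, and (iii) gives
$$\langle g^*-R_cg^*,1_{h_j}\rangle=\mathrm{mass}(h_j)-\mathrm{mass}(h_j+c)\ge\theta/2.$$
Since $\|1_{h_j}\|\le\sqrt2$, inequality (3) yields $2\Delta(v)\ge\theta/(2\sqrt2)-\eta/2$, and so $\Delta(v)\ge\theta/6$.

This dichotomy shows that $F=\mathsf F_j\setminus K$, that $W=W_j$, that $\widehat W=Y\cap W$, and that (V2) holds. It also gives (V1). Indeed, each $v_i$ lies in $\mathsf F_j$. A variable $c$ that is not constant on $T\subseteq D_j$ is not in $\mathsf H_j$, so $Q_c\setminus K\subseteq\mathsf F_j$ by Lemma 7.1(a).

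Finally, $W\wedge T\subseteq h_j$ has mass at least $\kappa$ and volume at most $2$. Lemma 7.2 gives $\widehat Z(\widehat W)\ge\kappa^2/2-\eta/4-\xi\ge2\gamma$, which is (V3). ∎

We used seven events, each failing with probability at most $0.01$: the three in Lemma 7.1, the accuracy of the estimates and variable oracles, the Hoeffding bounds of Section 7.2, and the two in Section 7.4. This completes the proof of Theorem 5.2, and hence of Theorems 2(a) and 1.

## 8 Testing unions of cosets: proof of Theorem 3

A right coset is a left coset of a conjugate subgroup, so we consider only left cosets. In this section, set
$$\delta=\frac{\varepsilon}{20s},\qquad\eta=\frac{\delta^3}{24},\qquad t=\Big\lceil\frac{1600s}{\eta^2}\Big\rceil.$$
For a subgroup $H$, let $\Pi_H=\mathbb E_{v\in H}R_v$. Thus $\Pi_Hf(y)$ is the density of $A$ in $yH$.

### 8.1 The tester

Draw lists $X,Y,Z$ of samples. Their lengths are sufficiently large polynomials in $s/\varepsilon$, chosen in that order. Query $f$ on every product $x_1x_2^{-1}x_3x_4^{-1}x_5$ of five samples, with repetitions allowed. There are no further queries.

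A *certificate* is a tuple $(a,u_1,\dots,u_t)\in X^{t+1}$. It defines
$$g=\frac1t\sum_iR_{a^{-1}u_i}f,\qquad\Delta(y)=\|R_{a^{-1}y}\,g-g\|.$$
Expanding the norm gives
$$\Delta(y)^2=\frac2{t^2}\sum_{i,j}\Big(\rho(u_j^{-1}u_i)-\rho(u_j^{-1}ya^{-1}u_i)\Big).$$
Use $Z$ to estimate all these values of $\rho$, for $y\in X\cup Y$, to within $\eta^2/16$. With probability $0.99$, this gives values $\widehat\Delta(y)$ within $\eta/2$ of $\Delta(y)$ for all certificates and all such $y$. The queries also determine $g(y)$ exactly.

A certificate is *valid* if $\widehat\Delta(u_i)\le\eta$ for every $i$. It *captures* $y$ if $\widehat\Delta(y)\le\eta$ and $g(y)=1$. The tester accepts if and only if some collection of at most $s$ valid certificates captures at least a $1-\varepsilon/4$ fraction of $Y$.

### 8.2 The yes case

Suppose $A$ is a union of at most $s$ cosets. Call one of them *large* if it has mass at least $\delta$. With probability $0.98$, each large coset contains at least $t+1$ entries of $X$, and the large cosets together contain a $1-\varepsilon/4$ fraction of $Y$.

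For a large coset, let $a,u_1,\dots,u_t$ be the first $t+1$ samples in it, and write the coset as $aH$. The elements $a^{-1}u_i$ are independent and uniform in $H$. By Lemma 3.1, $\|g-\Pi_Hf\|\le\eta/4$ except with probability $1/(100s)$.

Since $\Pi_Hf$ is invariant under $H$, every $y\in aH$ then has $\Delta(y)\le\eta/2$. It also has $g(y)=1$, because $aH\subseteq A$. So the certificate is valid and captures every test sample in $aH$. The tester accepts with probability at least $0.96$.

### 8.3 The no case

For each certificate, let $B=\{y\in A:\Delta(y)\le2\eta,\ g(y)=1\}$. Assume the estimates $\widehat\Delta$ are accurate.

**Lemma 8.1.** *If the certificate is valid and $\mathrm{mass}(B)\ge\delta$, then $B$ lies in a coset $aH$ with $\mathrm{vol}(aH\setminus A)\le\delta$.*

*Proof.* Let $\Gamma=\{v:\|R_vg-g\|\le2\eta\}$, and let $H$ be the subgroup it generates. Then $a^{-1}B\subseteq\Gamma$, so $B\subseteq aH$ and $|B|\le|\Gamma|$. Also $\langle g,1_B\rangle\ge\delta$ and $2\eta\le\delta^2/14$. Lemma 3.2, with $G_0=G$ and $\gamma=\delta$, gives $\|R_vg-g\|\le12\eta/\delta$ for every $v\in H$.

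Validity puts every $a^{-1}u_i$ in $H$, so $\Pi_Hg=\Pi_Hf$. Therefore $\|g-\Pi_Hf\|\le12\eta/\delta$.

Let $p$ be the density of $A$ in $aH$. On $B$ we have $g-\Pi_Hf=1-p$. Hence $(1-p)\sqrt\delta\le12\eta/\delta$, which implies $1-p\le\delta/2$. Finally, $\mathrm{vol}(aH\setminus A)=\frac{1-p}p\,\mathrm{mass}(aH)\le\delta$. ∎

The sets $B$ depend only on $X$, and there are $2^{\mathrm{poly}(s/\varepsilon)}$ unions of at most $s$ of them. With probability $0.99$, each union has empirical frequency in $Y$ within $\varepsilon/4$ of its mass.

Suppose this holds and the tester accepts. Captured points lie in the corresponding sets $B$, so at most $s$ valid certificates have sets $B$ whose union has mass at least $1-\varepsilon/2$. Discard those of mass less than $\delta$, and apply Lemma 8.1 to the rest. We obtain a union of at most $s$ cosets at relative distance at most $\varepsilon/2+2s\delta<\varepsilon$ from $f$. So an $\varepsilon$-far function is accepted with probability at most $0.02$. ∎

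## 9 Junta subclasses and decision lists

*Proof of Theorem 2(b).* Use the parameters of Section 3.3 with $s=1$, and let $\mathrm{OPT}$ now be the largest gain in $\mathcal G$. Choose $h\in\mathcal G$ maximizing $\mathrm{gain}(h)-\theta|\mathsf L|$, where $\mathsf L$ is its set of relevant variables. Then $\mathrm{gain}(h)\ge\mathrm{OPT}-\delta$. For $c\in\mathsf L$, both restrictions of $h$ at $c$ have gain at most $\mathrm{gain}(h)-\theta$. As in Theorem 4.1, this implies (iii).

Run Find-Variables with $x+y$ replaced by $[n]$, and construct the sets $Q_c$ and the list $\mathcal T$ of Section 7.1. For $T_0\in\mathcal T$, let $V=\{z:z_K\in T_0\}$. If $z\in\{0,1\}^n$ and $d\in T_0$ are uniform, then $z^d$ is uniform on $V$. So we can estimate both $\mathrm{mass}(V)$ and $\mathrm{mass}(V)/\mathrm{vol}(V)$ to within $\kappa\theta/20$.

If no $T_0$ has both estimates at least $\kappa/4$, output $1$. Otherwise the ratio of the two estimates for such a $T_0$, divided by $|T_0|$, is a number $\hat\lambda$ within a factor $1\pm\theta$ of $2^{n-|K|}/|A|$. Use fresh samples to estimate, to within $\theta/2$, the mass of every $D\in\mathcal G$ that depends only on $K$. Output $1-\max_D\big(2\,\widehat{\mathrm{mass}}(D)-\hat\lambda|D|\big)$.

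As in Section 5.3, the maximum lies in $[0,\mathrm{OPT}+4\theta]$. If $\mathrm{gain}(h)<\delta$, then $\mathrm{OPT}<2\delta$, and either output is accurate.

If $\mathrm{gain}(h)\ge\delta$, then $h$ is a piece with empty head that satisfies (ii) and (iii). The proof of Lemma 6.2, with $E_j=\mathsf L$, shows that $\mathsf L\subseteq K$ with high probability. That proof used (iv) only to put $c$ in $x+y$ while excluding head variables, which is now automatic. Lemma 7.1(b) uses only (ii), and supplies a set $V$ of mass at least $\kappa$ and volume at most $2$. So the search is performed and includes $h$, and its maximum is at least $\mathrm{OPT}-\delta-4\theta$. ∎

*Proof of Theorem 2(c).* Let $\mathcal G$ consist of the decision lists with at most $k=\lceil\log(8/\varepsilon)\rceil$ rules, so $b=O(k\log k)$. Every $\mathcal G$-term is a decision list.

Conversely, take a nonzero decision list $h$ that reads no variable twice. As in [CPPS25a], collect its initial rules with output $0$ into a conjunction $C$. Then $h=C\wedge h'$, where $h'$ is a decision list on the other variables that accepts at least half of its inputs. Truncating $h'$ after $k$ rules changes at most $2^{-k}|C|\le2^{1-k}|h|$ points.

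An optimal $h$ has volume at most $2$, so truncation changes its distance from $f$ by at most $\varepsilon/2$. Apply part (a) with $s=1$ and accuracy $\varepsilon/2$. ∎
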